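# Nesterov's ratio for concave (−1,1)-quadratic optimization is optimal up to almost exponential time, assuming ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the problem

$$(QP)\qquad \min\{x^tQx \mid x\in\{-1,1\}^n\}$$

with $Q$ negative semidefinite, the semidefinite bound is within a factor $\pi/2$ of the optimum. Assuming the Exponential Time Hypothesis, we prove that any smaller constant factor requires time $2^{n/\mathrm{polylog}\,n}$. The proof is a quasi-linear reduction from 3SAT to estimating the distance between $\{-1,1\}^n$ and a subspace, with an optimal gap. Two further results on the same class of instances are unconditional. The Lasserre hierarchy needs linear degree to improve on $\pi/2$ by a constant. Spectral bounds built from semidefinite matrices of rank $p$ achieve such an improvement if and only if $p=\Omega(n)$. The conditional lower bound extends to the optimal ratios for $2\to r$ norms with $1\le r<2$, for complex positive semidefinite quadratic maximization, and for the noncommutative Grothendieck problem.

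*Keywords:* Unconstrained quadratic programming; Semidefinite programming; Spectral bounds; Hardness of approximation

## 1. Introduction

Let $Q$ be a symmetric rational matrix of order $n$, and let $q(x)=x^tQx$. We study the problem

$$(QP)\qquad Z^*=\min\{q(x)\mid x\in\{-1,1\}^n\}.$$

It is NP-hard, and it contains the maximum cut problem and the computation of spin glass ground states (Barahona et al., 1988).

We call an instance *concave* if $Q$ is negative semidefinite and nonzero. Then $Z^*<0$, and a lower bound $B$ is said to have *ratio* $\rho$ if $\rho Z^*\le B\le Z^*$. A feasible point with $q(x)\le Z^*/\rho$ provides such a bound, namely $\rho q(x)$. For polynomial time, the best ratio is known.

**Proposition 1.1** (Nesterov, 1998). *On concave instances, the semidefinite bound $\min\{\langle Q,X\rangle\mid X\succeq0,\ X_{ii}=1\}$ has ratio $\pi/2$.*

**Proposition 1.2** (Briët et al., 2017). *For every $\rho<\pi/2$, achieving ratio $\rho$ on concave instances is NP-hard.*

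The semidefinite bound is the best one obtainable from the smallest eigenvalue after a change of diagonal (Delorme and Poljak, 1993; Goemans and Williamson, 1995). Several methods spend more time in order to improve on it. One is the hierarchy of Lasserre (2001). Another is due to Ben-Ameur and Neto (2008, 2010), who use further eigenvectors and the tractability of concave instances of fixed rank (Allemand et al., 2001). Anderson et al. (2025) give recent algorithms of a related kind. How much time must such a method spend before its worst-case ratio drops below $\pi/2$?

Proposition 1.2 leaves much room here. Its proof, following Guruswami et al. (2016), uses *smooth* label cover. A formula with $m$ clauses becomes an instance of order $m^{c}$, where $c\to\infty$ as $\rho\to\pi/2$. This is compatible with beating $\pi/2$ in time $2^{n^\delta}$ for every $\delta>0$. The earlier hardness proof of Khot and Naor (2009) starts from Unique Games, for which eigenvector enumeration does give subexponential algorithms (Arora et al., 2015).

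For random instances, Bandeira et al. (2020) gave evidence that almost exponential time is needed, and Ghosh et al. (2020) proved Lasserre lower bounds of degree $n^\delta$ for a small $\delta>0$. We answer the worst-case question up to a polylogarithmic factor in the exponent, under a standard hypothesis.

We use the following notation. The eigenvalues of $Q$ are $\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $v_1,\dots,v_n$. The Euclidean distance between $\{-1,1\}^n$ and a subspace $V$ is $d(V)$, and $d_j=d(Lin(v_1,\dots,v_j))$. The Euclidean norm of a vector is $|\cdot|$. The operator and nuclear norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_*$. Truncated at order $p<n$, the basic bound of Ben-Ameur and Neto is

$$Z^*\ge\lambda_1n+\sum_{j=1}^p(\lambda_{j+1}-\lambda_j)d_j^2.\tag{1}$$

Our main theorem concerns the distances in this formula.

**Theorem 1.3.** *For every $\varepsilon>0$ there are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Given a 3SAT formula with $m\ge3$ clauses, it outputs a rational basis of a subspace $V\subseteq\mathbb R^n$, with $n\le m(\log m)^C$, such that*

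1. *$d(V)=0$ if the formula is satisfiable;*
2. *$d(V)^2\ge(1-2/\pi-\varepsilon)n$ otherwise.*

By Proposition 1.1, the constant $1-2/\pi$ cannot be increased unless P = NP.

The Exponential Time Hypothesis (ETH) implies that 3SAT cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001). All running times below are up to a factor polynomial in the input length.

**Corollary 1.4.** *Assume ETH. For every $\rho<\pi/2$ there is a constant $C$ such that no algorithm achieves ratio $\rho$ on all concave instances in time $2^{n/(\log n)^C}$. The same holds with $n$ replaced by the rank of $Q$.*

Enumeration solves the problem exactly in time $2^n$. Moreover, if $Q=-WW^t$ and $W$ has $p$ columns, then $\sqrt{-Z^*}=\max_{|z|=1}\|Wz\|_1$, so a net on the sphere gives any fixed ratio above 1 in time $2^{O(p)}$. For either parameter, the achievable ratio therefore passes from $\pi/2$ to nearly 1 within a polylogarithmic factor in the exponent.

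For the two families of bounds mentioned above, no hypothesis is needed.

**Theorem 1.5.** *For every $\varepsilon>0$ there is $c>0$ such that, for infinitely many $n$, some concave instance has $Z^*\ge-(2/\pi+\varepsilon)n$, while its Lasserre relaxation of degree $\lfloor cn\rfloor$ has value $-n$.*

Define the *best spectral bound of order $p$* by

$$B_p(Q)=\sup\Big\{\sum_k\min_{x\in\{-1,1\}^n}x^tQ_kx-\sum_iu_i\ \Big|\ Q+Diag(u)\succeq\sum_kQ_k\Big\}.$$

The supremum is over $u\in\mathbb R^n$ and finite families of negative semidefinite matrices $Q_k$ of rank at most $p$. The empty family gives the semidefinite bound. Multiples of the projections onto the spaces $Lin(v_1,\dots,v_j)$ give (1), after any change of diagonal. Let $\rho(n,p)$ be the supremum of $B_p(Q)/Z^*$ over concave instances of order $n$.

**Theorem 1.6.** *There is an absolute constant $C$ such that, for $1\le p\le n$,*

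$$\frac\pi2-C\Big(\frac pn\Big)^{1/5}\le\rho(n,p)\le\frac\pi2-\frac1{25}\Big(\frac pn\Big)^2.$$

The main step is to dispense with smoothness. Earlier reductions use it to make certain random sums nearly Gaussian. Our sums may be far from Gaussian, for instance close to compound Poisson, but their first absolute moment is still essentially no larger than the Gaussian one. This allows a linear-size reduction from ordinary label cover, which we apply to the quasi-linear PCP of Bafna et al. (2025). Karthik and Minzer (2026) have used that PCP for hypergraph vertex cover.

Section 2 proves Theorem 1.3 and Corollary 1.4. Section 3 proves Theorems 1.5 and 1.6. Section 4 applies the reduction to three related problems, and Section 5 concludes.

## 2. Hardness of computing bounds for problem (QP)

We first show that, in a label cover instance of small value, any weighting of the labels is spread out on a suitably chosen random star. We then prove a moment inequality and use it to construct the subspace.

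### 2.1. Label cover and random stars

A *label cover instance* is a bipartite multigraph with edge set $E$ and no isolated vertices. Each left vertex $\alpha$ and each right vertex $\beta$ has a nonempty finite label set, $\Sigma_\alpha$ or $\Sigma_\beta$. Each edge $e=(\alpha,\beta)$ carries a map $\varphi_e:\Sigma_\alpha\to\Sigma_\beta$. A labeling satisfies $e$ if $\varphi_e$ sends the label of $\alpha$ to that of $\beta$.

The *value* of the instance is the largest fraction of edges satisfied by a labeling. We call it *$K$-bounded* if all label sets and all right degrees have size at most $K$.

**Proposition 2.1** (Bafna et al., 2025). *For every $\delta>0$ there are constants $C,K$ and a polynomial-time reduction from 3SAT formulas with $m$ clauses to $K$-bounded label cover instances with $|E|\le m(\log m)^C$. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\delta$.*

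The bound on the right degrees can always be arranged, as in Moshkovitz and Raz (2010). Place a constant-degree expander, with nontrivial normalized eigenvalues at most $\lambda$ in absolute value, on the edges at $\beta$. Replace $\beta$ by one copy per edge, joined to the left ends of the neighboring edges. Suppose that a fraction $f_b$ of the edges project to $b$ and a fraction $g_b$ of the copies are labeled $b$. By the expander mixing lemma, the satisfied fraction is at most $\sum_b(f_bg_b+\lambda\sqrt{f_bg_b})\le\max_bf_b+\lambda$. Hence the value increases by at most $\lambda$.

Fix an integer $L\ge2$. A *random star* is drawn as follows.

1. Choose $\ell\in\{1,\dots,L\}$ uniformly, and put $k=L^{2\ell}$.
2. Choose a right vertex $\beta$ with probability proportional to its degree.
3. Choose edges $e_j=(\alpha_j,\beta)$, $j=1,\dots,k$, independently and uniformly among those at $\beta$.

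Each $e_j$ is then uniform in $E$.

Let $y=(y(\alpha,a))$ be a real or complex vector indexed by the left vertices and their labels. Put

$$s(\alpha)=\sum_a|y(\alpha,a)|^2,\qquad \|y\|_E^2=\mathbb E\,s(\alpha),$$

where $\alpha$ is the left end of a uniform edge. For a star and a label $b\in\Sigma_\beta$, define

$$w_b=\frac1k\sum_{j=1}^k\ \sum_{a:\varphi_{e_j}(a)=b}|y(\alpha_j,a)|^2,\qquad \sigma^2=\sum_bw_b,\qquad w=\max_bw_b.\tag{2}$$

Note that $\mathbb E\sigma^2=\|y\|_E^2$, even conditionally on $\ell$.

**Proposition 2.2.** *If the value is at most $L^{-4L}$ and $\|y\|_E=1$, then $\mathbb E\sqrt w\le4L^{-1/4}$.*

**Proof.** Fix $\ell$. Call $\alpha$ *small* if $s(\alpha)\le k/L$, *large* if $s(\alpha)>kL$, and *medium* otherwise. Split each $w_b$ into three parts according to the type of $\alpha_j$. Since $\sqrt{\max_bw_b}$ is subadditive, we may bound the three contributions separately.

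By Markov's inequality, the star contains a large vertex with probability at most $1/L$. By Cauchy–Schwarz, the large vertices contribute at most $L^{-1/2}$.

The medium vertices contribute at most $\sqrt{\mu_\ell}$, where

$$\mu_\ell=\mathbb E\big[s(\alpha)\,\mathbf 1\{L^{2\ell-1}<s(\alpha)\le L^{2\ell+1}\}\big].$$

These intervals are disjoint, so $\sum_\ell\mu_\ell\le1$. The average of $\sqrt{\mu_\ell}$ over $\ell$ is thus at most $L^{-1/2}$.

Let $w'_b$ be the part due to small vertices. Let $\nu_\alpha$ be the distribution on $\Sigma_\alpha$ proportional to $|y(\alpha,\cdot)|^2$, chosen arbitrarily if $s(\alpha)=0$. Expanding the squares and separating equal from distinct indices $j$ gives

$$\mathbb E\sum_b(w'_b)^2\le\frac1k\,\mathbb E\big[s(\alpha)^2\mathbf 1\{\alpha\text{ small}\}\big]+\Big(\frac kL\Big)^2\Pr[\varphi_{e_1}(a_1)=\varphi_{e_2}(a_2)],$$

where $a_1\sim\nu_{\alpha_1}$ and $a_2\sim\nu_{\alpha_2}$ are drawn independently. The first term is at most $1/L$.

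To bound the probability, label each $\alpha$ according to $\nu_\alpha$. Independently, label each $\beta$ by choosing an incident edge $e=(\alpha,\beta)$, drawing a fresh $a\sim\nu_\alpha$, and taking $\varphi_e(a)$. The probability is the expected fraction of edges satisfied by this labeling, so it is at most $L^{-4L}$. As $k\le L^{2L}$, we obtain $\mathbb E\sum_b(w'_b)^2\le2/L$.

By Jensen's inequality, the small vertices contribute at most $(2/L)^{1/4}$. Finally, $2L^{-1/2}+(2/L)^{1/4}\le4L^{-1/4}$. □

### 2.2. A one-sided moment inequality

For a standard Gaussian $g$, write $\gamma_r=(\mathbb E|g|^r)^{1/r}$, so that $\gamma_1=\sqrt{2/\pi}$. The next inequality involves only variances and needs no Lindeberg condition. The integral formula in its proof is the one used by Haagerup (1981) for Khintchine's inequality.

**Proposition 2.3.** *Let $Y$ be a finite sum of independent symmetric real random variables with variances $w_b$. Put $\sigma^2=\sum_bw_b$ and $w=\max_bw_b$. For $1\le r<2$,*

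$$\mathbb E|Y|^r\le\gamma_r^r\sigma^r+C_rw^{r/2},$$

*where $C_r$ depends only on $r$, and $C_1\le2$.*

**Proof.** Assume $w>0$. Let $\psi$ be the characteristic function of $Y$, which is real, and put $h=\sigma^2t^2/2$. The summand indexed by $b$ has characteristic function at least $1-w_bt^2/2$. Since $1-x\ge e^{-x-x^2}$ on $[0,1/2]$, for $wt^2\le1$ we have

$$\psi(t)\ge e^{-h-hwt^2/2}\ge e^{-h}(1-hwt^2/2)\ge e^{-h}-wt^2.$$

For all other $t$, we use $\psi(t)\ge e^{-h}-2$.

There is $c_r>0$, with $c_1=2/\pi$, such that $|x|^r=c_r\int_0^\infty(1-\cos tx)\,t^{-1-r}dt$. Applying this to $Y$ and to $\sigma g$ gives

$$\mathbb E|Y|^r-\gamma_r^r\sigma^r=c_r\int_0^\infty\big(e^{-\sigma^2t^2/2}-\psi(t)\big)\,t^{-1-r}dt\le c_r\Big(\frac1{2-r}+\frac2r\Big)w^{r/2}.\qquad\square$$

### 2.3. Construction of the subspace

Draw a random star. Independently for each $b\in\Sigma_\beta$, choose a uniform index $j(b)\in\{1,\dots,k\}$. Choose also independent uniform signs $\epsilon(b,a)$. Let $\omega$ denote the whole outcome, and define the linear form

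$$F_\omega(y)=\sum_{b\in\Sigma_\beta}\ \sum_{a:\varphi_{e_{j(b)}}(a)=b}\epsilon(b,a)\,y(\alpha_{j(b)},a).\tag{3}$$

Letting each label $b$ select its own neighbor is an idea taken from the partition systems that Feige (1998) used for covering problems.

In a $K$-bounded instance, the probability of every outcome is an integer multiple of $1/(c|E|)$, for an integer $c$ depending only on $K$ and $L$. List the outcomes with these multiplicities. This gives $n=c|E|$ equally likely indices $\omega$. We set

$$V=\{(F_\omega(y))_\omega\mid y\text{ real}\}\subseteq\mathbb R^n.$$

**Proposition 2.4.** *If the value is 1, then $V$ contains a point of $\{-1,1\}^n$. If the value is at most $L^{-4L}$, then every $z\in V$ satisfies*

$$\|z\|_1\le\big(\sqrt{2/\pi}+8L^{-1/4}\big)\sqrt n\,|z|.$$

**Proof.** Suppose that a labeling $(a_\alpha,b_\beta)$ satisfies every edge, and let $y(\alpha,a)=\mathbf 1\{a=a_\alpha\}$. The inner sum in (3) vanishes for $b\ne b_\beta$. For $b=b_\beta$ it has exactly one nonzero term, whichever neighbor was selected. Hence $F_\omega(y)=\pm1$ for all $\omega$.

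Now suppose that the value is at most $L^{-4L}$, and let $\|y\|_E=1$. Conditionally on the star, the inner sums in (3) are independent and symmetric, and their variances are the numbers $w_b$ of (2). In particular, $\mathbb EF_\omega(y)^2=\mathbb E\sigma^2=1$. Propositions 2.3 and 2.2 give

$$\mathbb E|F_\omega(y)|\le\sqrt{2/\pi}\;\mathbb E\sigma+2\,\mathbb E\sqrt w\le\sqrt{2/\pi}+8L^{-1/4}.$$

The claim follows by homogeneity. □

**Proof of Theorem 1.3.** Choose $L$ such that $(\sqrt{2/\pi}+8L^{-1/4})^2\le2/\pi+\varepsilon$. Apply Proposition 2.1 with $\delta=L^{-4L}$, and construct $V$. Then $n=O(|E|)$, and the satisfiable case follows from Proposition 2.4.

In the unsatisfiable case, let $P$ be the orthogonal projection onto $V$. For $x\in\{-1,1\}^n$,

$$|Px|=\max_{z\in V,\,|z|=1}x^tz\le\max_{z\in V,\,|z|=1}\|z\|_1\le\sqrt{(2/\pi+\varepsilon)n}.$$

The squared distance from $x$ to $V$ is $n-|Px|^2$, which proves the theorem. □

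**Proof of Corollary 1.4.** Choose $\varepsilon$ with $\rho(2/\pi+\varepsilon)<1$, and take $Q=-P$. This matrix is rational and computable in polynomial time, and $Z^*=d(V)^2-n$. A bound of ratio $\rho$ is at most $-n$ for a satisfiable formula, and greater than $-n$ otherwise. It therefore decides the formula.

If $C_0$ is the constant of Theorem 1.3, the exponent $n/(\log n)^{C_0+1}$ is $o(m)$, contradicting ETH. The same argument applies to the rank, which is at most $n$. □

## 3. Comparison with the semidefinite relaxation

The results of this section use no complexity assumption.

### 3.1. The Lasserre hierarchy

A *pseudo-expectation of degree $D$* for a system of polynomial equations $f=0$ is a linear functional on the polynomials of degree at most $D$. It maps 1 to 1, is nonnegative on squares, and vanishes on the multiples of each $f$. The Lasserre relaxation of degree $D$ minimizes the pseudo-expectation of $q$ subject to $x_i^2=1$.

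For a prime $\kappa\ge3$, consider $m$ variables over $\mathbb F_\kappa$ and $\Delta m$ independent random constraints. Each constraint selects a uniform $\kappa$-tuple of distinct variables. It requires their values to lie in a uniformly random coset of the code

$$\{(a_0+a_1t)_{t\in\mathbb F_\kappa}\mid a_0,a_1\in\mathbb F_\kappa\}.$$

Encode each variable by $\kappa$ mutually exclusive $(0,1)$-indicators with sum 1. Encode each constraint by setting to zero the products of indicators that violate it. The coordinates of the code are pairwise independent and uniform, so the following known result applies.

**Proposition 3.1** (Tulsiani, 2009; see also Kothari et al., 2017). *For fixed $\kappa$ and $\Delta$ there is $c>0$ such that, for large $m$ and with probability at least $1/2$, this system has a pseudo-expectation of degree $\lfloor cm\rfloor$.*

**Proof of Theorem 1.5.** Choose $L$ and $\delta$ as in the proof of Theorem 1.3. Form a label cover instance whose left vertices are the constraints, labeled by the words of their cosets. Its right vertices are the variables, and $\varphi_e$ reads the relevant coordinate.

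Fix an assignment of the variables. For one constraint, the probability that some word of the coset agrees with it in $j$ or more places is at most $\kappa^2\binom\kappa j\kappa^{-j}\le\kappa^2/j!$. Taking $j=\lceil\sqrt\kappa\rceil$ and $\kappa$ large makes the expected best agreement fraction at most $\delta/4$. By Hoeffding's inequality and a union bound, the value exceeds $\delta/2$ with probability at most $\kappa^me^{-\Delta m\delta^2/8}$. This tends to zero when $\Delta$ is large enough.

A constraint meets at most $\Delta\kappa^2$ others in expectation. Delete those that meet more than $20\Delta\kappa^2$ others, and then delete isolated variables. With probability at least $0.9$, at least half of the constraints remain.

We can thus fix a system that has a pseudo-expectation of degree $\Omega(m)$, and whose remaining label cover instance is $K$-bounded, for a constant $K$, and has value at most $\delta$. Construct $V$ and $Q=-P$ from this instance. Then $n=\Theta(m)$ and $Z^*\ge-(2/\pi+\varepsilon)n$.

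Let $y(\alpha,a)$ be the product of indicators stating that the variables of $\alpha$ spell the word $a$. Substitute $x_\omega=F_\omega(y)$, a polynomial of degree at most $\kappa$. By the first part of the proof of Proposition 2.4, $x_\omega^2-1$ vanishes on every assignment satisfying the constraints in the star of $\omega$. These involve boundedly many variables, so $x_\omega^2-1$ is a bounded-degree combination of the equations of the system.

The substitution therefore gives a pseudo-expectation of degree $\Omega(n)$ for the equations $x_\omega^2=1$. Since $Px=x$ holds identically, it assigns the value $-n$ to $q$. No smaller value is possible, because $I-P\succeq0$. □

### 3.2. Bounds from matrices of low rank

For a symmetric matrix $R$, write $M(R)=\max\{x^tRx\mid x\in\{-1,1\}^n\}$. We begin with the upper bound of Theorem 1.6. Its rounding step is the outward rotation of Zwick (1999).

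**Proposition 3.2.** *For $1\le p\le n$, we have $\rho(n,p)\le\pi/2-(p/n)^2/25$.*

**Proof.** Let $A=-Q$ and $t=p/n$. Let $-S$ be the semidefinite bound, and put $\tau=\operatorname{tr}A/S\le1$.

Suppose first that $\tau\le t/4$. Let $A_p$ be the part of $A$ belonging to its $p$ largest eigenvalues. Then $A_p\preceq A\preceq A_p+(\operatorname{tr}A/p)I$. By Proposition 1.1,

$$-B_p(Q)\le M(A)+S/4\le(1+\pi/8)M(A),$$

and $1+\pi/8<\pi/2-1/25$.

Suppose now that $\tau>t/4$. Let $X$ be optimal for the semidefinite relaxation, and put $\theta=\tau^2/2$. Let $x$ be the sign vector of a centered Gaussian vector with covariance $(1-\theta)X+\theta I$. With arcsin applied entrywise,

$$\mathbb E\,xx^t=\frac2\pi\Big(\arcsin((1-\theta)X)+\arccos(1-\theta)\,I\Big)\succeq\frac2\pi\Big((1-\theta)X+\sqrt{2\theta}\,I\Big).$$

The inequality uses the power series of arcsin and the Schur product theorem. Hence $M(A)\ge(2/\pi)(1+\tau^2/2)S$. Since $-B_p(Q)\le S$, the ratio is at most $(\pi/2)/(1+t^2/32)\le\pi/2-t^2/25$. □

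For the lower bound, we give a condition under which a single matrix $X$ satisfies all the low-rank inequalities at once. We use the theorem of Ball and Prodromou (2009): for every subspace $U\subseteq\mathbb R^n$, some random vector $z\in U\cap[-1,1]^n$ has $\mathbb E\,zz^t\succeq P_U$, where $P_U$ is the orthogonal projection onto $U$.

**Proposition 3.3.** *Let $X\succeq0$ have unit diagonal, and let $h\le n/2$ be a positive integer. Suppose that $\|X_{SS}-I\|\le1/12$ for every set $S$ of $2h$ indices, and that $\|X\|\,p/h\le1/100$. Then $\langle R,X\rangle\le M(R)$ for every $R\succeq0$ of rank at most $p$.*

**Proof.** Let $R^0$ be $R$ with its diagonal set to zero, and put $\mu=M(R^0)\ge0$. We must show that $\langle R^0,X\rangle\le\mu$.

The form $z^tR^0z$ is affine in each coordinate, so it is at most $\mu$ on $[-1,1]^n$. Apply the theorem of Ball and Prodromou to the span of the eigenvectors of $R^0$ with positive eigenvalues. It shows that these eigenvalues sum to at most $\mu$. As $R^0$ has trace zero,

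$$\|R^0\|_*\le2\mu.\tag{4}$$

Write $R_{ij}=r_i^tr_j$ with $r_i\in\mathbb R^p$. Let $H$ index the $h$ longest vectors, and let $J$ be its complement. Shrink the vectors in $H$ to the length of the shortest among them, and leave the others unchanged. Call the resulting vectors $r'_i$ and their Gram matrix $R'$, and put $s=\sum_i|r'_i|$.

Every $|r'_i|$ is at most $s/h$, so $\operatorname{tr}R'\le s^2/h$. Averaging $\sum_i|z^tr'_i|$ over unit vectors $z\in\mathbb R^p$ gives $M(R')\ge2s^2/(\pi p)$. Since the shrinking factors lie in $[0,1]$ and $h\ge100p$,

$$\mu\ge M(R')-\operatorname{tr}R'\ge\frac h{2p}\operatorname{tr}R'\ge\frac h{2p}\operatorname{tr}R_{JJ}.\tag{5}$$

Let $c_j$, $j\in J$, be the columns of $R_{HJ}$. Choose the signs $x_H$ uniformly, and set $x_j=\operatorname{sign}(c_j^tx_H)$ for $j\in J$. Khintchine's inequality gives

$$\mu\ge\mathbb E\,x^tR^0x\ge\sqrt2\sum_j|c_j|-\operatorname{tr}R_{JJ}.$$

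By (5), it follows that $\sum_j|c_j|\le\sqrt2\,\mu$. Let $H'\subseteq J$ index the $h$ longest columns, and put $J'=J\setminus H'$. Then $\sum_{j\in J'}|c_j|^2\le2\mu^2/h$. Since $R_{HJ'}$ has rank at most $p$,

$$\|R_{HJ'}\|_*\le\mu\sqrt{2p/h}.\tag{6}$$

Now decompose

$$\langle R^0,X\rangle=\langle R^0_{HH},X_{HH}-I\rangle+2\langle R_{HH'},X_{HH'}\rangle+2\langle R_{HJ'},X_{HJ'}\rangle+\langle R^0_{JJ},X_{JJ}\rangle.$$

By (4) and the hypothesis for $S=H\cup H'$, the first two terms total at most $\mu/2$. As $X\succeq0$, we have $\|X_{HJ'}\|^2\le\|X_{HH}\|\,\|X\|\le2\|X\|$. By (6), the third term is then at most $4\mu\sqrt{\|X\|p/h}\le0.4\mu$. By (5), the last term is at most $\|X\|\operatorname{tr}R_{JJ}\le0.02\mu$. The sum is at most $\mu$. □

**Proof of Theorem 1.6.** Only the lower bound remains. Put $\eta=(p/n)^{1/5}$. By enlarging $C$, we may assume that $\eta$ is below a small absolute constant. In particular, $n\ge\eta^{-5}$ is large. Let $k=\lceil\eta^2n\rceil$ and $h=\lceil\eta^{5/2}n\rceil$.

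Let $G$ be an $n\times k$ standard Gaussian matrix with rows $g_i$, and let $X$ be the Gram matrix of the vectors $g_i/|g_i|$. With positive probability, all of the following hold:

- $\|X_{SS}-I\|\le1/12$ whenever $|S|=2h$;
- $\|X\|\le5n/k$;
- $\sum_i|g_i|\ge(1-\eta)n\sqrt k$;
- $\max_{|z|=1}\|Gz\|_1\le n\sqrt{2/\pi}+2\sqrt{nk}$.

These are standard Gaussian estimates (Davidson and Szarek, 2001; Vershynin, 2018). For the first, the singular values of any given $2h$ rows lie within $\sqrt{2h}+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$. Take $t^2=8h\ln(en/h)$ and a union bound, noting that $t^2/k\to0$ as $\eta\to0$. The second then follows from $\|G\|\le2\sqrt n$, and the third from Chebyshev's inequality. The last follows from Chevet's inequality and Gaussian concentration. All four hold with room to spare, so $G$ may be taken rational.

Since $\|X\|p/h\le5\sqrt\eta$, Proposition 3.3 applies. Let $Q=-GG^t$. Taking the inner product of $X$ with the constraint that defines $B_p(Q)$ gives

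$$-B_p(Q)\ge\langle GG^t,X\rangle=\Big\|\sum_i\frac{g_ig_i^t}{|g_i|}\Big\|_F^2\ge\frac1k\Big(\sum_i|g_i|\Big)^2\ge(1-\eta)^2n^2.$$

On the other hand, $-Z^*=\max_{|z|=1}\|Gz\|_1^2\le(\sqrt{2/\pi}+3\eta)^2n^2$. The ratio is at least $\pi/2-C\eta$. □

## 4. Application to related problems

Proposition 2.2 also replaces smoothness for three other problems whose optimal polynomial-time ratio $\rho_0$ is known.

(a) For fixed $1\le r<2$, compute $\max_{|z|=1}\|Az\|_r$ for a real matrix $A$ of order $n$. Here $\rho_0=1/\gamma_r$ (see Bhattiprolu et al., 2023).

(b) Maximize $x^*Ax$ over $x\in\mathbb C^n$ with $|x_i|=1$, where $A$ is Hermitian and positive semidefinite. Here $\rho_0=4/\pi$ (So et al., 2007; Briët et al., 2017).

(c) Maximize the modulus of a sesquilinear form over pairs of unitary matrices of order $n$. This is the noncommutative Grothendieck problem, and $\rho_0=2$ (Naor et al., 2014; Briët et al., 2017).

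**Theorem 4.1.** *Assume ETH. For each of these problems and every $\rho<\rho_0$, there is a constant $C$ such that no algorithm approximates the optimal value within a factor $\rho$ in time $2^{n/(\log n)^C}$.*

**Proof.** As in Corollary 1.4, it suffices to give a reduction with $n=O(|E|)$ whose gap tends to $\rho_0$ as $L\to\infty$. In the estimates below, the label cover value is at most $L^{-4L}$, $\|y\|_E=1$, and $\zeta=4L^{-1/4}$.

(a) Take $A=P$. By Hölder's inequality, $\mathbb Ew^{r/2}\le(\mathbb E\sqrt w)^{2-r}(\mathbb Ew)^{r-1}\le\zeta^{2-r}$. Proposition 2.3 gives

$$\mathbb E|F_\omega(y)|^r\le\gamma_r^r+C_r\zeta^{2-r},$$

whereas a satisfying labeling gives 1. The gap tends to $1/\gamma_r$.

(b) In (3), take $y$ complex and let the $\epsilon(b,a)$ be uniform in $\{\pm1,\pm i\}$. Let $A$ be the projection onto the resulting complex subspace. The optimal value equals the maximum of $\|z\|_1^2/|z|^2$ over that subspace, and it is $n$ if there is a satisfying labeling.

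Given the star and an angle $\theta$, the variable $\operatorname{Re}(e^{i\theta}F_\omega(y))$ is a sum of independent symmetric terms with variances $w_b/2$. For $\theta$ uniform and $z\in\mathbb C$, we have $|z|=(\pi/2)\,\mathbb E_\theta|\operatorname{Re}(e^{i\theta}z)|$. Propositions 2.3 and 2.2 give $\mathbb E|F_\omega(y)|\le\sqrt\pi/2+3\zeta$. The gap tends to $4/\pi$.

(c) We use the matrix embedding of Briët et al. (2017), but with one random phase per right label. Let $\Gamma_1,\Gamma_2,\dots$ be pairwise anticommuting Hermitian unitaries, taken to be tensor products of Pauli matrices. For a complex vector $z=z'+iz''$, put $\Gamma(z)=\sum_lz_l\Gamma_l$. Then

$$\Gamma(z)^*\Gamma(z)=|z|^2I+i[\Gamma(z'),\Gamma(z'')].$$

The last term is Hermitian and traceless, and its square is $(|z|^4-|\sum_lz_l^2|^2)I$. Let $N$ denote the nuclear norm divided by the order of the matrix. It follows that

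$$N(\Gamma(z))^2=\frac12\Big(|z|^2+\Big|\sum_lz_l^2\Big|\Big).\tag{7}$$

Draw a star and independent uniform phases $\epsilon_b\in\{1,i\}$. Define

$$z_{j,a}=k^{-1/2}\,\epsilon_{\varphi_{e_j}(a)}\,y(\alpha_j,a),$$

and pad $z$ with zeros to a fixed length. Let $\mathcal F(y)$ be block diagonal, with a block $\Gamma(z)$ for each outcome, repeated in proportion to its probability. Its order is $O(|E|)$, and $N(\mathcal F(y))=\mathbb E\,N(\Gamma(z))$.

For a satisfying labeling, $z$ is a phase times a real unit vector, so $N(\mathcal F(y))=1$. In general, $|z|=\sigma$ and $\sum_lz_l^2=\sum_b\epsilon_b^2c_b$ with $|c_b|\le w_b$. The $\epsilon_b^2$ are independent uniform signs. Given the star, the expected modulus of this sum is therefore at most $(\sum_bw_b^2)^{1/2}\le\sigma\sqrt w$. By (7) and Proposition 2.2,

$$N(\mathcal F(y))\le\frac{\mathbb E(\sigma+\sqrt w/2)}{\sqrt2}\le\frac{1+\zeta}{\sqrt2}.$$

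Let $\mathcal F^*$ be the adjoint for $\|\cdot\|_E$ and the normalized trace inner product. The maximum of $|\langle\mathcal F^*X,\mathcal F^*Y\rangle_E|$ over unitary $X,Y$ equals $\max_{\|y\|_E=1}N(\mathcal F(y))^2$. The gap tends to 2. □

## 5. Conclusion

On concave instances of (QP), improving the worst-case ratio of the semidefinite bound by a constant requires linear rank for the bounds $B_p$ and linear degree for the Lasserre hierarchy. Under ETH, it requires time $2^{n/\mathrm{polylog}\,n}$ for any algorithm.

Three questions remain. The polylogarithmic loss comes entirely from Proposition 2.1, so a linear-size version of that result would give a lower bound of $2^{\Omega(n)}$. The exponents $1/5$ and $2$ in Theorem 1.6 do not match. Finally, our matrices have entries of both signs, so the results do not decide whether the Goemans–Williamson ratio for maximum cut with nonnegative weights can be beaten in subexponential time.
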